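# A Short Proof that Sampling and Optimization are Incomparable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Talwar (2019) showed that minimizing a continuous function $f$ and sampling from the density proportional to $\exp(-\lambda f)$ are computationally incomparable. The main step is a family of functions that are easy to minimize and NP-hard to sample from. We obtain such a family from a one-line formula, and analyze it by comparing the volume of a cube with one elementary integral. The same ingredient gives the opposite separation. We also prove Talwar's sharp threshold in $\lambda$ by a volume calculation, without the theorems of Weitz and of Sly and Sun.

## 1 Introduction

A function $f$ on a ball in $\mathbb R^d$ gives rise to two tasks.

- **Optimization:** find a point at which $f$ is within $\varepsilon$ of its minimum.
- **Sampling:** generate a point whose law is within $\eta$ of the density proportional to $\exp(-\lambda f)$.

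For convex $f$, closely related algorithms solve both (Lovász and Vempala, 2006). Without convexity, Ma et al. (2019) found functions for which sampling is exponentially faster in an oracle model. Talwar (2019) made this separation computational and proved that it can also go the other way. His main theorem (Section 4.1 of his paper) gives efficiently computable functions with a known minimizer for which sampling is NP-hard whenever $\lambda\ge 2d$.

That proof starts from Hamiltonian Cycle, multiplies the number of long cycles with a gadget, and plants one more cycle. It encodes the resulting graph as a function on the hypercube. A general transfer theorem then moves the problem to the ball, using a precise estimate of the partition function through incomplete Gamma functions.

*How much of this does the separation need?* We show that all of these steps can be dropped. Given a formula, let $m(x)=\min_i|x_i|$ if the signs of $x$ satisfy it, and $m(x)=0$ otherwise. Our function is
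$$f(x)=\max\{0,\ \|x\|-2\sqrt d\,m(x)\}.$$
The origin minimizes $f$ for every formula, so no solution has to be planted and then outweighed. Each satisfying orthant contains a unit cube on which $f=0$, while the other orthants together have exponentially small weight. A sample therefore reveals a satisfying assignment. The Lipschitz constant improves from $4d$ to $O(\sqrt d)$, and $\lambda\ge4\sqrt d$ suffices.

Talwar also proved that the complexity of sampling can jump at a critical $\lambda$, by transferring the deep results of Weitz (2006) and Sly and Sun (2012) on independent sets. *Does a sharp threshold need such results?* It does not: wells of the right width and depth give one directly.

Section 2 fixes conventions. Section 3 introduces $m$ and gives the easier separation. Section 4 proves the main theorem, and Remark 1 there discusses one point in Talwar's statement, the range of $\eta$. Section 5 proves the threshold, and Section 6 discusses related work. The appendices contain variants and are not used in these proofs.

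## 2 Preliminaries

Throughout, $d\ge4$, the norm $\|\cdot\|$ is Euclidean, and $B(c,r)$ is a closed ball. Unless stated otherwise the domain is $B(0,R)$ with $R\ge2\sqrt d$. We write $\mathcal D_f^\lambda$ for the distribution on the domain with density $e^{-\lambda f}/Z$, where $Z=\int e^{-\lambda f}$. The vector of signs of $x$ is $\operatorname{sgn}x\in\{-1,1\}^d$, with $\operatorname{sgn}0=1$.

A function is *efficiently computable* if its value at a point with $t$ binary digits per coordinate can be found to $t$ digits in time $\mathrm{poly}(d,t)$. An *$\eta$-sampler* for a family receives the description of $f$ and outputs a point whose law is within statistical distance $\eta$ of $\mathcal D_f^\lambda$. Both $\lambda$ and $\eta$ may depend on $d$.

As in Talwar's paper, samplers may use continuous randomness. Our lower bounds require only that a randomized Turing machine can generate the signs of the output, to within statistical distance $2^{-d}$, with polynomial overhead. Remark 2 treats samplers of finite precision.

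We let $\varphi$ be a 3SAT formula on $d$ variables, and view assignments as points of $\{-1,1\}^d$. The *randomized Exponential Time Hypothesis* (rETH; see Impagliazzo and Paturi, 2001) says that for some $\delta\in(0,1)$, no bounded-error algorithm decides 3SAT in time $O(2^{\delta d})$.

We need one integral. Since $\|x\|\ge\sum_i|x_i|/\sqrt d$, for every $a>0$,
$$\int_{\mathbb R^d}e^{-a\|x\|}\,dx\ \le\ \Big(\int_{\mathbb R}e^{-a|s|/\sqrt d}\,ds\Big)^d=\Big(\frac{2\sqrt d}{a}\Big)^d. \tag{1}$$

## 3 The Margin of a Formula

Let $S\subseteq\mathbb R^d$ be the union of the open orthants whose signs satisfy $\varphi$. Define the *margin*
$$m(x)=\operatorname{dist}(x,\mathbb R^d\setminus S)=\begin{cases}\min_i|x_i| & \text{if } x\in S,\\ 0&\text{otherwise.}\end{cases}$$
The two expressions agree because the coordinate hyperplanes lie outside $S$. The first shows that $m$ is 1-Lipschitz, and the second that it is efficiently computable. This already gives one direction of incomparability.

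**Theorem 1 (Sampling can be easier).** *The functions $g=-\min\{1,m\}$ are 1-Lipschitz and efficiently computable, and satisfy the following.*

- ***Easy sampling:*** *$\mathcal D_g^\lambda$ can be sampled exactly with at most $e^\lambda$ evaluations of $g$ in expectation.*
- ***Hard optimization:*** *For every $\varepsilon<1$, it is NP-hard to $\varepsilon$-optimize $g$.*

*Proof.* Draw uniform points from the ball, and accept $x$ with probability $e^{-\lambda(g(x)+1)}\in[e^{-\lambda},1]$. The first accepted point has law $\mathcal D_g^\lambda$.

If $y$ satisfies $\varphi$, then $g(y)=-1$. Any $\varepsilon$-optimizer then has $g<0$, so its signs satisfy $\varphi$. ∎

Appendix C gives the version on the unit ball.

## 4 Easy to Optimize, Hard to Sample

**Theorem 2 (Main theorem).** *Fix $R\ge2\sqrt d$. For every formula $\varphi$ there is a function $f:B(0,R)\to[0,R]$ with the following properties.*

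- ***Efficiency:*** *$f$ is efficiently computable and $(1+2\sqrt d)$-Lipschitz.*
- ***Easy optimization:*** *The origin is a global minimizer of $f$.*
- ***Hard sampling:*** *Let $\lambda\ge4\sqrt d$, which includes every $\lambda\ge2d$, and let $\eta$ be arbitrary. If $\varphi$ is satisfiable, the signs of the output of any $\eta$-sampler satisfy $\varphi$ with probability at least $1-\eta-2^{-d}$.*

*Consequently, unless $NP=RP$, this family has no efficient $\eta$-sampler for any $\eta\le1-1/\mathrm{poly}(d)$. Under rETH there is a constant $c>0$ such that it has none for any $\eta\le1-2^{-cd}$.*

*Proof.* Let
$$f(x)=\max\{0,\ \|x\|-2\sqrt d\,m(x)\}.$$
Efficiency follows from the properties of $m$. The origin is a minimizer because $f\ge0=f(0)$.

Suppose that $y$ satisfies $\varphi$, and consider the unit cube
$$Q=\{x:\ 1\le y_ix_i\le2\text{ for all }i\}.$$
On $Q$ we have $\|x\|\le2\sqrt d$ and $m(x)\ge1$. So $Q$ lies in the domain and $f$ vanishes on it, which gives $Z\ge1$. Outside $S$ we have $f(x)=\|x\|$. By (1),
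$$\Pr_{X\sim\mathcal D_f^\lambda}[X\notin S]\ \le\ \int_{\mathbb R^d}e^{-\lambda\|x\|}\,dx\ \le\ \Big(\frac{2\sqrt d}{\lambda}\Big)^d\le\ 2^{-d}. \tag{2}$$
Hence an $\eta$-sampler lands in $S$ with probability at least $1-\eta-2^{-d}$.

To decide 3SAT, run the sampler $O(1/(1-\eta))$ times and accept if the signs of some output satisfy $\varphi$. This never accepts an unsatisfiable formula. In both stated ranges of $\eta$, it accepts a satisfiable one with probability at least $1/2$ for large $d$. The time is polynomial in the first range. In the second it is $2^{cd}\mathrm{poly}(d)$, which contradicts rETH for $c=\delta/2$. ∎

**Remark 1 (The range of $\eta$).** Talwar's statement draws the conclusion $NP=RP$ for all $\eta<1-\exp(-\Omega(d))$. What his proof establishes is a bound of the same kind as (2): the planted solution has probability exponentially close to $0$ or to $1$, according to the answer.

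When $1-\eta$ is exponentially small, drawing samples turns neither bound into an RP algorithm. Indeed, a procedure that returns the known minimizer with probability $\eta$, and an exact sample otherwise, is an $\eta$-sampler. With overwhelming probability, $\mathrm{poly}(d)$ runs of it reveal nothing.

Theorem 2 thus covers the whole range that the original argument supports. For Lipschitz families we reach exponentially small $1-\eta$ under rETH, and we do not know how to do so from $NP\ne RP$ alone. The statement as printed imposes no Lipschitz bound, and Appendix A proves it in that form for the entire range of $\eta$.

**Remark 2 (Wasserstein distance).** Hardness also holds at Wasserstein distance $1/16$, as in Talwar's paper, and so applies to samplers with finite output. Let $\varphi$ be satisfiable. At a point with $m(x)\le1/12$,
$$\lambda f(x)\ \ge\ 4\sqrt d\,f(x)\ \ge\ 4\sqrt d\,\|x\|-2d/3.$$
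By (1) and $Z\ge1$, such points have probability at most $(e^{2/3}/2)^d<0.98^d$.

Now couple $X\sim\mathcal D_f^\lambda$ with the sampler's output $X'$ so that $\mathbb E\|X-X'\|\le1/16$. By Markov's inequality, $\|X-X'\|<1/12$ with probability at least $1/4$. So $X'\in S$ with probability at least $1/4-0.98^d$, and repetition again gives $NP=RP$.

**Remark 3 (Black-box optimization).** Since $f(sx)=sf(x)$ for $s\ge0$, the function has no spurious local minima, and gradient descent minimizes it from every starting point. Appendix B gives the details, on all of $\mathbb R^d$.

## 5 A Threshold from Volumes

We now place a well of depth $d\ln d$ at each satisfying assignment, with all the wells together filling at most about a $d^{-d}$ fraction of the ball. Depth and volume then balance at $\lambda=1$.

**Theorem 3 (Sharp threshold).** *Let $R=2\sqrt d$. There is a family of functions $f:B(0,R)\to\mathbb R$ with the following properties.*

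- ***Efficiency:*** *Each $f$ is efficiently computable and $8d^{3/2}\ln d$-Lipschitz.*
- ***Easy optimization:*** *The origin is a global minimizer of each $f$.*
- ***Easy sampling for $\lambda\le1$:*** *Rejection sampling produces an exact sample in at most three polynomial-time rounds in expectation. Stopping after $O(\log(1/\eta))$ rounds gives an $\eta$-sampler.*
- ***Hard sampling for $\lambda>1$:*** *For each fixed $\lambda>1$ and each $\eta\le1-1/\mathrm{poly}(d)$, there is no efficient $\eta$-sampler unless $NP=RP$.*

*Proof.* Let $V$ be the volume of the domain, and put $r=R/(2d)\le1/2$. Let $B_y=B(y,r)$ for $y\in\{-1,1\}^d$, and let $B_0=B(0,r/4)$. These balls are disjoint and lie in the domain, and $B_y$ lies in the open orthant of $y$. Their volumes are $(2d)^{-d}V$ and $(8d)^{-d}V$ respectively.

Let $w(s)=\min\{1,\max\{0,2-2s\}\}$, which is $1$ for $s\le1/2$ and $0$ for $s\ge1$. Define
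$$f(x)=-d\ln d\cdot\max\Big\{w\Big(\frac{4\|x\|}{r}\Big),\ \max_{y\text{ satisfies }\varphi}w\Big(\frac{\|x-y\|}{r}\Big)\Big\},$$
where an empty maximum is $0$. Only $y=\operatorname{sgn}x$ can contribute, so $f$ is efficiently computable. Its Lipschitz constant is at most $8d\ln d/r=8d^{3/2}\ln d$, and it attains its minimum $-d\ln d$ at the origin.

Suppose $\lambda\le1$. Let $U$ be the union of all $2^d+1$ balls, and put $q=1+d^d\,\mathbf 1_U$. Then $1\le e^{-\lambda f}\le q$. The density proportional to $q$ is a mixture of three distributions, with weights in the ratio $1:1:8^{-d}$. They are uniform on the domain, uniform on $B_y$ for a random $y$, and uniform on $B_0$. Draw $x$ from this mixture and accept it with probability $e^{-\lambda f(x)}/q(x)$. An accepted point has law $\mathcal D_f^\lambda$, and each round accepts with probability $Z/\int q\ge V/(3V)$.

Suppose $\lambda>1$ and $y$ satisfies $\varphi$. The ball $B(y,r/2)$ shows that $Z\ge d^{\lambda d}(4d)^{-d}V$. Outside $S\cup B_0$ we have $f=0$. Therefore
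$$\Pr_{X\sim\mathcal D_f^\lambda}[X\notin S]\ \le\ \frac{V+d^{\lambda d}(8d)^{-d}V}{d^{\lambda d}(4d)^{-d}V}=\Big(\frac4{d^{\lambda-1}}\Big)^d+2^{-d}.$$
This is at most $2^{1-d}$ once $d^{\lambda-1}\ge8$. We finish as in Theorem 2. ∎

## 6 Related Work

The separations and the threshold phenomenon are due to Talwar (2019), as is the idea of making one minimizer obvious while forcing a sampler to find others. The use of rejection sampling in Theorem 1 is also his. Our contribution is the shorter constructions and proofs. We bypass his general transfer theorem and do not reprove it. His threshold comes from a natural model, whereas ours is designed for the purpose. It rests on the competition between energy and entropy familiar from the random energy model (Derrida, 1981).

In the discrete setting, Jerrum, Valiant and Vazirani (1986) showed that generating a random solution can be hard when finding one is easy. Direct encodings of satisfiability in continuous densities have been used for other purposes by Pabbaraju et al. (2023), with polynomial potentials, and by Li et al. (2026), with disjoint bumps. Satisfiability algorithms with exponentially small success probability, which arise in Remark 1, are studied by Paturi and Pudlák (2010).

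The function in Theorem 2 is star-convex. Lee and Valiant (2016) give efficient optimization algorithms for this class. Chandrasekaran, Dadush and Vempala (2010) sample efficiently from star-shaped bodies, provided the kernel is a non-negligible fraction of the body.

## References

- K. Chandrasekaran, D. Dadush, S. Vempala. Thin partitions: isoperimetric inequalities and sampling algorithms for some nonconvex families. SODA 2010; arXiv:0904.0583.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 1981.
- R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.* 62, 2001.
- M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.* 43, 1986.
- J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Trans. Inform. Theory* 18, 1972.
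- J. C. H. Lee, P. Valiant. Optimizing star-convex functions. FOCS 2016.
- C. Li, Z. Tao, Y. Cong, J. Xu, Q. Zhao. On the approximation complexity of matrix product operator Born machines. arXiv:2605.11471, 2026.
- L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.
- Y.-A. Ma, Y. Chen, C. Jin, N. Flammarion, M. I. Jordan. Sampling can be faster than optimization. *PNAS* 116, 2019.
- C. Pabbaraju, D. Rohatgi, A. Sevekari, H. Lee, A. Moitra, A. Risteski. Provable benefits of score matching. arXiv:2306.01993, 2023.
- R. Paturi, P. Pudlák. On the complexity of circuit satisfiability. STOC 2010.
- B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.
- A. Sly, N. Sun. The computational hardness of counting in two-spin models on $d$-regular graphs. FOCS 2012.
- K. Talwar. Computational separations between sampling and optimization. NeurIPS 2019; arXiv:1911.02074.
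- D. Weitz. Counting independent sets up to the tree threshold. STOC 2006.

## A Errors Exponentially Close to One

If no Lipschitz bound is required, the full range of $\eta$ follows by diagonalization, with no complexity assumption. The functions are artificial, with enormous Lipschitz constants. We include them only to cover the printed statement discussed in Remark 1.

**Theorem 4.** *Let $R=2\sqrt d$. There is a family of continuous, efficiently computable functions on $B(0,R)$, all minimized at the origin, that has no efficient $\eta$-sampler for any $\lambda\ge2d$ and $\eta<1-3\cdot2^{-d}$.*

*Proof.* A function is described by a pair $(A,1^d)$. Here $A$ is the code, of length at most $d$, of a randomized Turing machine with a polynomial clock, whose output we read as a point of $\{-1,1\}^d$. By trying all coin sequences, find the first $y$ that $A$ outputs with probability at most $2^{-d}$ on input $(A,1^d)$. Let $T\ge d$ be the number of steps in this search, padded if necessary. Put
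$$G=2^{-T}\mathbb Z^d,\qquad Q=y+[0,2^{-T}]^d,\qquad K=12\cdot4^T,\qquad f(x)=K\operatorname{dist}(x,G\cup Q).$$
The origin is a minimizer. To evaluate $f$ at a point with $t$ binary digits, run the search for $t$ steps. If it has not finished, the point lies in $G$ and the value is $0$. Otherwise we know $y$ and $T\le t$, and compute the value directly.

Since $f$ vanishes on $Q$, we have $Z\ge2^{-Td}$. If $\operatorname{sgn}x\ne y$, then $\operatorname{dist}(x,Q)\ge1/2\ge\operatorname{dist}(x,G)$. In that case $f(x)=K\|x-z\|$ for some $z\in G$ with $\|z\|_\infty\le R+1$. There are at most $(6\sqrt d\,2^T)^d$ such $z$, so (1) gives
$$\Pr_{X\sim\mathcal D_f^\lambda}[\operatorname{sgn}X\ne y]\ \le\ 2^{Td}\,(6\sqrt d\,2^T)^d\Big(\frac{2\sqrt d}{\lambda K}\Big)^d\le\ 2^{-d}.$$

Given an efficient sampler, let $A$ be the machine that generates its signs. For large $d$, on input $(A,1^d)$ the sampler's output has signs $y$ with probability at most $2\cdot2^{-d}$. Its error is therefore at least $1-3\cdot2^{-d}$. ∎

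## B Gradient Descent

By a gradient of a Lipschitz function at $x$ we mean any convex combination of limits of ordinary gradients at points tending to $x$. A point is critical if $0$ is a gradient there.

**Theorem 5.** *Let $L=3\sqrt d$. There is a family of efficiently computable $L$-Lipschitz functions $F:\mathbb R^d\to[0,\infty)$ with $F(0)=0$ and the following properties.*

- ***No traps:*** *Every critical point and every local minimum is a global minimum.*
- ***Easy optimization:*** *From any $x_0$, gradient descent with step size $F(x_k)/L^2$ finds an $\varepsilon$-optimizer within $L^2\|x_0\|^2/\varepsilon^2$ steps. From a rotationally invariant random start, it converges to the origin with probability at least $1-2^{-d/2}$.*
- ***Hard sampling:*** *The sampling conclusions of Theorem 2 hold on the domain $\mathbb R^d$.*

*Proof.* Use formulas in which half of the variables are new and are forced to be true by unit clauses. This padding preserves hardness. With $f$ given by the formula in Theorem 2, let
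$$F(x)=\max\{f(x),\ \|x\|-2\sqrt d\}.$$
Then $e^{-\lambda F}$ is integrable, $F=0$ on the cube $Q$ of that proof, and $F(x)=\|x\|$ outside $S$. So (2) holds as before.

For $s\in[0,1]$ we have $F(sx)\le sF(x)$, which rules out local minima with $F>0$. Differentiating at $s=1$ gives $\langle\nabla F(x),x\rangle\ge F(x)$ wherever $F$ is differentiable. By taking limits and convex combinations, every gradient $v$ at any $x$ satisfies $\langle v,x\rangle\ge F(x)$ and $\|v\|\le L$. This rules out critical points with $F>0$.

The standard calculation of Polyak (1969) now applies. For $x_{k+1}=x_k-F(x_k)v_k/L^2$,
$$\|x_{k+1}\|^2\le\|x_k\|^2-F(x_k)^2/L^2.$$
Summing over $k$ gives the bound on the number of steps.

Finally, at most a $2^{-d/2}$ fraction of the orthants satisfy the padded formula. In any other open orthant $F(x)=\|x\|$, so $x_{k+1}=(1-L^{-2})x_k$. The iterates stay in that orthant and converge to $0$. ∎

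## C Rescaling with Codes

Talwar uses error-correcting codes to obtain two rescaled separations. Both follow by substituting his coded bump function for $m$.

We use the following fact (Justesen, 1972). There is a constant $\alpha\in(0,1)$ such that for every $n$ there are $d=O(n)$ and polynomial-time maps $E:\{-1,1\}^n\to\{-1,1\}^d$ and $\mathrm{Dec}:\{-1,1\}^d\to\{-1,1\}^n$ with $\mathrm{Dec}(z)=y$ whenever $z$ and $E(y)$ differ in at most $\alpha^2d$ places.

**Theorem 6.**

1. *It is NP-hard to $(\alpha/2)$-optimize efficiently computable 1-Lipschitz functions from the unit ball to $[-1,0]$. The sampler of Theorem 1 applies to all such functions.*
2. *Under rETH, for $\lambda\ge8/\alpha$, a $\frac12$-sampler needs time $\exp(\Omega(d))$ on a family of efficiently computable $O(\sqrt d)$-Lipschitz functions from $B(0,\sqrt d)$ to $[0,d]$, all minimized at the origin.*

*Proof.* For a formula $\varphi$ on $n$ variables, define the 1-Lipschitz function
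$$\bar m(x)=\max\Big\{0,\ \max_{y\text{ satisfies }\varphi}\big(\alpha\sqrt d-\|x-E(y)\|\big)\Big\}.$$
Each place where $\operatorname{sgn}x$ and $E(y)$ differ adds at least $1$ to $\|x-E(y)\|^2$. So only $y=\mathrm{Dec}(\operatorname{sgn}x)$ can give a positive term. Hence $\bar m$ is efficiently computable, and any point with $\bar m>0$ yields a satisfying assignment.

For part 1, take $x\mapsto-\bar m(\sqrt d\,x)/\sqrt d$. Its minimum is $-\alpha$ if $\varphi$ is satisfiable and $0$ otherwise.

For part 2, take $f(x)=\sqrt d\,\max\{0,\|x\|-(2/\alpha)\bar m(x)\}$. If $y$ satisfies $\varphi$, then on the cube $\{x:1-\alpha/2\le E(y)_ix_i\le1\text{ for all }i\}$ we have $\bar m\ge\alpha\sqrt d/2$, and so $f=0$. This gives $Z\ge(\alpha/2)^d$. By (1), the set $\{\bar m=0\}$ has probability at most $(4/(\alpha\lambda))^d\le2^{-d}$. A $\frac12$-sampler thus finds a satisfying assignment with constant probability, and $d=O(n)$. ∎

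Part 2 holds at constant $\lambda$, where Talwar's version takes $\lambda=O(\ln d)$.
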